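# How Many Indivisible Goods Must Stay Unallocated for Exact Envy-Freeness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact envy-freeness can always be reached by leaving goods unallocated. We ask how many goods this takes in the worst case for $n$ agents with additive utilities in $\{0,1,\dots,V\}$. We show that $O(n^2\log V\cdot\log(n\log V))$ unallocated goods always suffice, however many goods there are. Our main result is that nearly quadratic growth is unavoidable once $V$ is quasi-polynomial in $n$. For every $\varepsilon>0$, all large $n$, and $\log V\ge C_\varepsilon\log^2 n$, there are instances with at least $n^{2-\varepsilon}\log V$ goods in which only the empty allocation is envy-free. For $\log V\ge n^\varepsilon$, our bounds agree up to a factor polynomial in $\log n$ and $\log\log V$. The proof makes envy-freeness carry out an adaptive search in which every branch is represented by two agents. We also obtain nearly tight bounds for identical utilities and for $n\ge V^V$. The intermediate range, which includes $V=n$, remains open.

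## 1 Introduction

Indivisible goods often cannot all be distributed without causing envy. One response is to weaken envy-freeness. Another is to keep it and to give up some of the goods. Bredereck, Kaczmarczyk, Luo, and Sun [8] took the second route and asked which mild efficiency requirements leave room for envy-free allocations. They showed that deciding whether even one resource can be allocated is NP-hard, for identical utilities as well as for ternary ones.

Their results concern recognizing the instances in which a given efficiency level can be reached. This leaves a more basic question: which efficiency level can *always* be reached? If an instance is large enough, must some of its resources be allocatable, or even almost all of them?

Some restriction on the utilities is needed. If two agents both value $m$ resources at $1,2,4,\dots,2^{m-1}$, then nothing can be allocated. We therefore let the utilities be integers between $0$ and $V$. We study the worst-case number $w(n,V)$ of resources that must stay unallocated when there are $n$ agents. This is also the largest number of resources in a NO-instance of the problem of [8] that asks to allocate at least one resource.

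There are good reasons to expect a nearly linear dependence on $n$. It is linear for binary utilities and for identical utilities. Moreover, disagreement usually helps, since agents who like different resources can each be given what they like. We show that this expectation is wrong. For large $V$, carefully structured disagreement costs almost another factor of $n$, and it never costs much more. In this range, envy-freeness is about as wasteful in the worst case as the far stronger demand that every agent values all bundles equally.

### 1.1 Related Work

Bounds on the number of unallocated goods are well studied for envy-freeness up to any good (EFX). Chaudhury et al. [10] proved that $n-1$ unallocated goods suffice, and Berger et al. [6] improved this to $n-2$. We ask the same question for exact envy-freeness.

For exact envy-freeness, Tao et al. [16] showed that $n-1$ unallocated items suffice for chores with binary marginals. For binary goods, the same bound follows from the envy-free matchings of Aigner-Horev and Segal-Halevi [1], and the appendix of [8] contains the corresponding count for utilities in $\{1,2\}$. Gorantla et al. [15] bound the number of unallocated goods of each type when every type has sufficiently many copies. With up to $(V+1)^n$ types, counting by types gives a bound exponential in $n$. The best general bound that we can extract from earlier work on fair division is $(n-1)V$. It comes from counting the deletions in the house allocation algorithm of Gan et al. [14]. We are not aware of an earlier upper bound polynomial in $n$ and $\log V$, or of an earlier lower bound exceeding $n\log V$ in order of magnitude. Aziz et al. [4] and Boehmer et al. [7] studied the complexity of removing envy by deleting resources, rather than worst-case guarantees.

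Finding disjoint sets with equal sums by means of sunflowers is an idea of Erdős and Sárközy [13]; see Chen et al. [11] for a recent result on disjoint equal-sum sets of vectors. Our general upper bound combines this idea with the sunflower bound of Alweiss et al. [2], in the form due to Bell et al. [5].

Our main lower bound involves finding one element of a hidden set by linear queries. Assadi et al. [3] and Chakrabarti and Stoeckl [9] studied how many queries and rounds this takes. We need to minimize a different quantity, namely the number of distinct query sequences that the search can produce.

### 1.2 Contributions and Outline

**Table 1.** Worst-case number of unallocated resources. In the last two rows, $\varepsilon\in(0,1)$ is fixed and $n\ge C_\varepsilon$.

| Utilities | Lower bound | Upper bound |
|---|---|---|
| identical, $V\ge4$ | $\Omega(n\log V)$ | $O(n\log V\log\log V)$ |
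| small: $V\ge 6$, $n\ge V^V$ | $\Omega(nV/\log V)$ | $(n-1)V$ |
| large: $\log V\ge C_\varepsilon\log^2 n$ | $n^{2-\varepsilon}\log V$ | $O(n^2\log V\cdot\log(n\log V))$ |
| very large: $\log V\ge n^\varepsilon$ | $n^2\log V/(\log n)^{C_\varepsilon}$ | $O(n^2\log V\cdot\log(n\log V))$ |

Table 1 summarizes the results, and Section 2 gives the definitions. The upper bounds are short applications of the known techniques credited above. Our main contribution is the lower bounds, which show that both techniques are nearly optimal.

In Section 3, we prove the sunflower bound in terms of the number of distinct utility functions and nearly match it for identical utilities. In Section 4, we treat small utilities. There the dependence on $V$ is almost linear rather than logarithmic, provided that there are enough agents.

In Section 5, we prove the main result. A general reduction turns any adaptive search for an element of a hidden set into an instance in which nothing can be allocated. We then design a search for which this instance has few agents. The resulting lower bound holds even if all resources have almost the same value. Consequently, for large $V$ we obtain nearly optimal additive guarantees for all four efficiency measures of [8].

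## 2 Preliminaries

An *instance* consists of a set $\mathcal A$ of $n\ge2$ agents, a set $\mathcal R$ of $m$ resources, and a utility function $u_a\colon\mathcal R\to\mathbb N_0$ for each agent $a$. It is *$V$-bounded* if no utility exceeds the positive integer $V$. Every function $f$ on resources is extended to sets by $f(S)=\sum_{r\in S}f(r)$. We write $[q]=\{1,\dots,q\}$, and $\log$ has base 2.

An *allocation* $\pi$ gives the agents pairwise disjoint bundles $\pi(a)\subseteq\mathcal R$, which need not cover $\mathcal R$. It is *envy-free* if $u_a(\pi(a))\ge u_a(\pi(a'))$ for all agents $a,a'$. It is *balanced* if all bundles have the same cardinality, and *empty* if all bundles are empty.

The *waste* of an instance is the smallest number of resources left unallocated by an envy-free allocation. Let $w(n,V)$ be the supremum of the waste over all $V$-bounded instances with $n$ agents. An instance is *blocked* if its only envy-free allocation is the empty one.

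The following lemma lets us concentrate on blocked instances and gives two ways of enlarging them.

**Lemma 1.**

(a) $w(n,V)$ is the supremum of the number of resources over all blocked $V$-bounded instances with $n$ agents.

(b) If $n\ge n_0\ge2$, then $w(n,V)\ge\lfloor n/n_0\rfloor\, w(n_0,V)$.

(c) If there is a blocked $V_0$-bounded instance with $n$ agents and $m\ge1$ resources, then for every $V$,
$$w(n,V)\ge m\left\lfloor\frac{\log V}{\log(mV_0+1)}\right\rfloor .$$

*Proof.* (a) A blocked instance wastes all its resources. Conversely, by additivity, the agent-wise union of two envy-free allocations of disjoint resource sets is envy-free. Hence the resources left over by a largest envy-free allocation form a blocked instance.

(b) In a blocked instance, every resource has positive utility for some agent, since otherwise it could be allocated on its own. Take $\lfloor n/n_0\rfloor$ disjoint copies of a blocked instance with $n_0$ agents. Add agents until there are $n$, and set all unspecified utilities to zero.

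Consider an envy-free allocation and one of the copies. The restriction to the agents and resources of this copy is envy-free, and thus empty. So all agents of the copy have utility zero. If anyone held a resource of the copy, one of these agents would be envious. Thus the new instance is blocked.

(c) Let $Q=mV_0+1$ and $s=\lfloor\log V/\log Q\rfloor$. Keep the agents and take copies $0,\dots,s-1$ of the resources, with the utilities in copy $i$ multiplied by $Q^i$. All utilities are at most $Q^s\le V$.

Given a non-empty allocation, let $i$ be the highest copy from which it allocates a resource. Within copy $i$, some agent envies another by at least $Q^i$. The lower copies together are worth at most $mV_0(1+Q+\dots+Q^{i-1})=Q^i-1$ to this agent, so the envy remains. ∎

## 3 Identical Utilities and Few Utility Functions

Agents with the same utility function must receive bundles of equal value. Sunflowers provide such bundles. A *sunflower with $p$ petals* is a family of $p$ distinct sets whose pairwise intersections all equal one set, the *core*.

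**Theorem 1** (Bell et al. [5]). There is a constant $C_0$ such that, for all integers $p,k\ge2$, every family of at least $(C_0\,p\log k)^k$ distinct $k$-element sets contains a sunflower with $p$ petals.

We state the upper bound for any number of distinct utility functions, since we need it again in Section 5.

**Theorem 2.** Consider a $V$-bounded instance with at most $\tau$ distinct utility functions, and let $k=\lceil3\tau\log(2\tau V)\rceil$. There is a balanced allocation in which every agent values all bundles equally and fewer than $2C_0\,nk\log k$ resources are unallocated.

*Proof.* Let $x=2\tau V\ge2$. Then
$$kV+1\le(3\tau\log x+2)V\le\tfrac52\,x\log x\le x^3 .$$
Group the $k$-element sets of resources by their values under the $\tau$ utility functions. There are at most $(kV+1)^\tau\le x^{3\tau}\le2^k$ groups.

Suppose that $m'\ge2C_0\,nk\log k$ resources are still unallocated. They have at least $(m'/k)^k\ge2^k(C_0\,n\log k)^k$ subsets of size $k$. By Theorem 1, the subsets in one group contain a sunflower with $n$ petals. Removing its core leaves $n$ disjoint non-empty sets of equal cardinality, and every agent values these sets equally. Give one to each agent and repeat. ∎

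For a single utility function, this is nearly optimal.

**Theorem 3.** For identical utilities and $V\ge4$, the worst-case waste is at least $\lfloor n/2\rfloor(\lfloor\log V\rfloor+1)$ and at most $O(n\log V\log\log V)$.

*Proof.* The upper bound is Theorem 2 with $\tau=1$. For the lower bound, take $\lfloor n/2\rfloor$ resources of utility $2^i$ for each $i=0,\dots,\lfloor\log V\rfloor$.

In a non-empty envy-free allocation, all bundles have the same positive value. Let $2^j$ be the largest power of two dividing it. In each bundle, the resources of utility at most $2^j$ have total value congruent to $2^j$ modulo $2^{j+1}$, and hence at least $2^j$. However, all such resources together are worth at most $\frac n2(2^{j+1}-1)<n2^j$. So the instance is blocked. ∎

## 4 Small Utilities

We now allow the utility functions to differ arbitrarily. For small $V$, it is better to hand out at most one resource per agent at a time. The procedure below is essentially that of Gan et al. [14]; we add a count of its deletions.

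**Theorem 4.** Every $V$-bounded instance has an envy-free allocation with at most $(n-1)V$ unallocated resources. Such an allocation can be computed in polynomial time.

*Proof.* It suffices to find a non-empty envy-free allocation whenever $m>(n-1)V$, since we can repeat this on the unallocated resources.

Maintain a pool $P$, initially $\mathcal R$. Let $\theta_a$ be the largest utility of agent $a$ for a resource in $P$, with $\theta_a=0$ if $P$ is empty. Call $a$ *active* if $\theta_a>0$, and join each active agent $a$ to the pool resources that it values at $\theta_a$. If no matching saturates the active agents, then Hall's theorem gives a set $Z$ of active agents with at most $|Z|-1$ neighbors. Delete these neighbors from the pool and start again.

Such a step deletes at least one and at most $(1-1/n)|Z|$ resources. It lowers $\sum_a\theta_a$ by at least $|Z|$. This sum starts at no more than $nV$, so at most $(n-1)V$ resources are deleted in total.

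We therefore end with a non-empty pool and a matching that saturates the active agents. If some agent is active, this matching is a non-empty envy-free allocation. Otherwise, any pool resource can be allocated on its own. All steps take polynomial time. ∎

Theorem 3 suggests that larger bundles might reduce the factor $V$ to about $\log V$. With many agents, they do not. The idea is to use nested classes of resources. One group of agents per class forces the largest number of its resources in a bundle to drop by one when we pass to a suitable subclass.

**Theorem 5.** If $V\ge6$ and $n\ge V^V$, then $w(n,V)\ge\dfrac{nV}{2(\ln V+4)}$.

*Proof.* The resources are the $V^V$ strings in $[V]^V$. For a string $x$ of length $e$, let $\mathcal R_x$ be the set of the $V^{V-e}$ resources with prefix $x$. There are two kinds of agents.

- There are $V^{V-1}$ *counting agents*, who value every resource at $1$.
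- For each string $x$ of length $e\in\{0,\dots,V-1\}$, there is a group $G_x$ of $\lfloor V^{V-e-1}/(V-e)\rfloor+1$ agents. They value each $r\in\mathcal R_x$ at its letter $r_{e+1}$, and all other resources at $0$.

The number $n_0$ of agents satisfies
$$n_0\le V^{V-1}+\sum_{e=0}^{V-1}\Big(\frac{V^{V-1}}{V-e}+V^e\Big)\le V^{V-1}(\ln V+4)\le V^V .$$

Suppose that there is a non-empty envy-free allocation. We claim that for each $e=0,\dots,V$ there is a string $x$ of length $e$ such that some resource of $\mathcal R_x$ is allocated and every bundle contains at most $V-e$ resources of $\mathcal R_x$. For $e=V$, this is a contradiction.

For $e=0$, suppose that some bundle has more than $V$ resources. Then every counting agent needs more than $V$ resources, and there are too few.

Now let $x$ satisfy the claim for some $e<V$, and put $c=V-e$. Let $b$ be the largest letter such that a resource of $\mathcal R_{xb}$ is allocated. Suppose that some bundle contains $c$ resources of $\mathcal R_{xb}$. Each agent in $G_x$ values this bundle at $cb$. Its own bundle has at most $c$ resources of $\mathcal R_x$, each worth at most $b$ to it. So it must also hold $c$ resources of $\mathcal R_{xb}$. This is impossible because $c|G_x|>|\mathcal R_{xb}|$. Hence $xb$ satisfies the claim for $e+1$.

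The instance is therefore blocked. Lemma 1(b) gives $w(n,V)\ge\lfloor n/n_0\rfloor V^V\ge nV^V/(2n_0)$, as required. ∎

## 5 Large Utilities

For large $V$, Theorem 2 with $\tau=n$ wastes about $n^2\log V$ resources. It achieves much more than envy-freeness, since every agent is indifferent among all bundles. In this section we show that asking only for envy-freeness saves almost nothing in the worst case.

### 5.1 From search trees to blocked instances

We begin with a general reduction. A *search tree* on $\mathcal R$ is a finite rooted tree in which every node $v$ carries a *query* $f_v\colon\mathcal R\to\mathbb N_0$. Every inner node also has a rule that selects one of its children as a function of the answers obtained so far.

To run the tree on a set $S\subseteq\mathcal R$, start at the root. At a node $v$, obtain the answer $f_v(S)$ and, unless $v$ is a leaf, move to the selected child. The sequence of answers is the *transcript* of $S$. Different answers may select the same child, so there can be far fewer leaves than transcripts.

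The tree is *$k$-separating* if no two disjoint non-empty sets of size at most $k$ have the same transcript. Its *range* is the maximum of $\prod_v(f_v(\mathcal R)+1)$ over all root-to-leaf paths, where $v$ runs over the nodes of the path.

**Lemma 2.** Suppose that a set $\mathcal R$ of $m$ resources has a $k$-separating search tree with $N$ leaves and range at most $\Lambda$. Then for every $n\ge\max\{2N,m/k\}$ there is a blocked $2\Lambda$-bounded instance with $n$ agents and resource set $\mathcal R$.

*Proof.* Assign the agents to the leaves so that every leaf gets at least two. Consider a leaf whose path from the root is $v_1,\dots,v_h$, and let $Q_i=f_{v_i}(\mathcal R)+1$. The agents of this leaf have the utility function
$$u(r)=Q_1\cdots Q_h+\sum_{i=1}^h f_{v_i}(r)\,Q_{i+1}\cdots Q_h .$$
Since $0\le f_{v_i}(S)<Q_i$ for every set $S$, the number $u(S)$ has the mixed-radix digits
$$\big(|S|,\,f_{v_1}(S),\dots,f_{v_h}(S)\big).$$
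So these agents compare bundles lexicographically by this vector. Also, $u(r)<2Q_1\cdots Q_h\le2\Lambda$.

Suppose that there is a non-empty envy-free allocation. Every agent compares cardinalities first, so the allocation is balanced. Hence all bundles are non-empty and have at most $m/n\le k$ resources.

For a node $v$, let $\mathcal A_v$ be the set of agents assigned to the leaves of its subtree. We walk down from the root and maintain the following property of the current node $v$: the bundles of all agents in $\mathcal A_v$ give the same answers at the proper ancestors of $v$, and these answers lead to $v$. This is trivial at the root.

Suppose that the property holds at $v$. The bundles of the agents in $\mathcal A_v$ agree in cardinality and in all earlier answers. For each of these agents, the next criterion is $f_v$. If two of their bundles differed under $f_v$, the owner of the one with the smaller answer would be envious. So they all give the same answer at $v$. If $v$ is an inner node, the common answers select a child $v'$. The property holds at $v'$ because $\mathcal A_{v'}\subseteq\mathcal A_v$.

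The walk ends at a leaf. Two agents of this leaf hold disjoint non-empty bundles of size at most $k$ with the same transcript, a contradiction. ∎

Thus the leaves determine the number of agents, and the range determines the size of the utilities. A $k$-separating tree with about $k$ leaves on $k^2$ resources would block about $n^2$ resources with $n$ agents. We construct trees that come close to this and have small range. They yield our main result.

**Theorem 6.** For all $n,V\ge2$,

(a) $w(n,V)=O(n^2\log V\cdot\log(n\log V))$.

Moreover, for every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $n\ge C_\varepsilon$,

(b) if $\log V\ge C_\varepsilon\log^2n$, then $w(n,V)\ge n^{2-\varepsilon}\log V$;

(c) if $\log V\ge n^\varepsilon$, then $w(n,V)\ge n^2\log V/(\log n)^{C_\varepsilon}$.

### 5.2 A search with few branches

We first describe the idea for a binary alphabet. Name the resources by bit strings, and keep a window of resources that meets the hidden set $S$. Go through the positions in order, and count how many hidden resources in the window have each bit. If they all have the same bit, leave the window unchanged. The next query then does not depend on which bit it was. Otherwise, restrict the window to the rarer bit, which at least halves the count. At the end, one hidden resource remains and the answers identify it. The window has changed at most $\log|S|$ times.

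To bring the number of leaves close to $k$, we use a larger alphabet. We want to divide the count by about $\rho$ while choosing among only about $\rho$ possible restrictions. The next lemma supplies them. It is a standard hashing argument, closely related to the selectors of De Bonis et al. [12].

**Lemma 3.** Let $q\ge2$ be a power of two, $\ell=1+\log q$, and $\rho\in[q]$. There is a family $\mathcal F_\rho$ of at most $256\rho\ell$ subsets of $[q]$ with the following property. For every non-empty $D\subseteq[q]$ with $|D|\le\rho$, the family has at least $|D|/2$ pairwise disjoint members that each contain exactly one element of $D$.

*Proof.* Choose $\ell$ independent uniformly random functions $h\colon[q]\to[256\rho]$, and let $\mathcal F_\rho$ consist of all their preimages $h^{-1}(y)$. Call $h$ *good for $D$* if at least half of the elements of $D$ share their value with no other element of $D$. It suffices that every $D$ has a good function.

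Fix $D$ of size $s\le\rho$, and reveal the values of one function on $D$ in order. Call an element a *repeat* if its value has appeared before. Given the earlier values, each element is a repeat with probability at most $1/256$. The number of elements that share their value is at most twice the number of repeats. So a function that is not good has more than $s/4$ repeats. By a union bound over the set of repeats, this has probability at most $2^s\,256^{-s/4}=2^{-s}$.

All $\ell$ functions fail for $D$ with probability at most $2^{-s\ell}=(2q)^{-s}$. Summing over all $D$ gives at most $\sum_{s=1}^{\rho}q^s(2q)^{-s}<1$. ∎

The construction has one further parameter $j$. Once only $O(j)$ hidden resources remain in the window, one long query identifies all of them. This saves a factor of $j$ in the number of leaves.

**Lemma 4.** Let $q\ge2$ be a power of two and $\ell=1+\log q$. Let $d,j,k,m$ be positive integers with $j\le k$ and $m\le q^d$. A set of $m$ resources has a $k$-separating search tree with at most $(32\ell)^{2d}\,k/j$ leaves and range at most $(m+1)^{qd+8j+1}$.

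*Proof.* Identify the resources with distinct strings in $[q]^d$, and fix the families of Lemma 3.

Also fix a function $g\colon\mathcal R\to[(m+1)^{8j}]$ under which distinct sets of size at most $4j$ have distinct sums. A uniformly random function has this property with positive probability. Indeed, there are fewer than $(m+1)^{8j}$ pairs of such sets, and each pair has equal sums with probability at most $(m+1)^{-8j}$.

*The search.* Let $S$ be a non-empty set of size at most $k$. We maintain a window $T\subseteq\mathcal R$ with $S\cap T\ne\emptyset$, starting from $T=\mathcal R$. Round $e=1,\dots,d$ has four steps.

1. Ask the query that assigns $(m+1)^{r_e-1}$ to each $r\in T$ and $0$ to every other resource. The digits of the answer in base $m+1$ are the counts
$$c_x=|\{r\in S\cap T: r_e=x\}|,\qquad x\in[q].$$
Let $c=\sum_xc_x$ and $D=\{x:c_x>0\}$.
2. Let $\rho$ be the smallest of $1,2,4,\dots,q$ with $\rho\ge\min\{|D|,c/j\}$. Let $D'$ consist of the first $\min\{|D|,\rho\}$ elements of $D$.
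3. Apply Lemma 3 to $D'$. Among the resulting disjoint members of $\mathcal F_\rho$, choose a set $Y$ that minimizes $c'=\sum_{x\in Y}c_x$. All choices follow a fixed rule.
4. Replace $T$ by $\{r\in T:r_e\in Y\}$. Now $|S\cap T|=c'$, and $c'\ge1$ because $Y$ meets $D'$.

After round $d$, ask the query that equals $g$ on $T$ and $0$ elsewhere.

The window, and hence the next query, depends only on the pairs $(\rho,Y)$ chosen so far. The nodes of the tree are the sequences of such pairs that occur for some non-empty $S$ of size at most $k$. On answers that no such $S$ produces, a node selects an arbitrary child.

*Observations.* The following facts hold in every round.

- **Ob. 1.** We have $c'\le4c/\rho$. By minimality, $\rho<2|D|$, so $|D'|>\rho/2$. Thus $Y$ has the smallest count among more than $\rho/4$ disjoint sets.
- **Ob. 2.** After the round, either all resources in $S\cap T$ have the same $e$-th letter, or $c'\le4j$. If $\rho\ge|D|$, then $D'=D$ and $Y$ contains exactly one letter of $D$. Otherwise $\rho\ge c/j$, and Ob. 1 gives $c'\le4j$.
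- **Ob. 3.** With $\Phi(c)=\max\{1,c/j\}$, we have $\rho\,\Phi(c')\le4\Phi(c)$. Indeed, $\rho<2\Phi(c)$ by minimality, and $\rho c'/j\le4c/j$ by Ob. 1.

*Separation.* The window only shrinks. By Ob. 2, at the end either $|S\cap T|\le4j$, or all resources in $S\cap T$ agree in every letter. In the latter case $|S\cap T|=1$. So in both cases the last answer determines the non-empty set $S\cap T$. Two non-empty sets of size at most $k$ with the same transcript therefore intersect.

*Leaves.* Let $\rho_1,\dots,\rho_d$ be the values chosen on the way to a leaf. Multiplying the inequalities of Ob. 3 and using $\Phi\ge1$ gives
$$\rho_1\cdots\rho_d\le4^d\,\Phi(|S|)\le4^d\,k/j .$$
There are at most $\ell^d$ such sequences of powers of two. For each of them, the sets $Y$ can be chosen in at most $\prod_e256\rho_e\ell$ ways. So the number of leaves is at most
$$\ell^d(256\ell)^d\,4^d\,k/j=(32\ell)^{2d}\,k/j .$$

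*Range.* Each of the first $d$ queries $f$ satisfies $f(\mathcal R)+1\le(m+1)^q$. The last one satisfies $f(\mathcal R)+1\le(m+1)^{8j+1}$. ∎

### 5.3 Choosing the parameters

Combining the preceding lemmas gives a lower bound for each alphabet size.

**Lemma 5.** Let $q$ be a power of two with $2\le q\le n$, and put
$$d=1+\left\lceil\frac{2\log n}{\log q}\right\rceil,\qquad L=\big(32(1+\log q)\big)^{2d}.$$
If $n\ge2L$ and $\log V\ge36\,qd\log n$, then
$$w(n,V)\ge\frac{n^2\log V}{288\,L\log n}.$$

*Proof.* Let $z=\lfloor n/(2L)\rfloor$. Since $n\ge2L$, we have $z\ge1$ and $z\ge n/(4L)$. Set
$$j=qd,\qquad k=jz,\qquad m=nk .$$
Then $m\le n^2qd/(2L)<n^2q$. Hence $m\le q^d$ and $m<n^3$.

Lemma 4 gives a $k$-separating tree with at most $Lz\le n/2$ leaves. By Lemma 2, there is a blocked instance with $n$ agents, $m$ resources, and utilities at most $V_0=2(m+1)^{9qd+1}$. Moreover,
$$\log(mV_0+1)\le(9qd+3)\log(m+1)\le36\,qd\log n\le\log V .$$
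Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, Lemma 1(c) yields
$$w(n,V)\ge\frac{m\log V}{72\,qd\log n}=\frac{nz\log V}{72\log n}\ge\frac{n^2\log V}{288\,L\log n}.\qquad∎$$

*Proof of Theorem 6.* (a) If $V<n$, Theorem 4 gives $w(n,V)<n^2$. If $V\ge n$, apply Theorem 2 with $\tau=n$, for which $k=O(n\log V)$.

For (b) and (c) we use Lemma 5. Note that $d\le4\log n/\log q$ there.

(b) Fix a power of two $q\ge2$, depending only on $\varepsilon$, with $(32(1+\log q))^8\le q^{\varepsilon/2}$. For $n\ge q$, this gives $L\le n^{\varepsilon/2}$. For large $n$, we also have $n\ge2L$ and $288\log n\le n^{\varepsilon/2}$. Finally, $36\,qd\log n\le144\,q\log^2n$. So the claim holds for a sufficiently large $C_\varepsilon\ge144q$.

(c) Let $q$ be the largest power of two not exceeding $n^{\varepsilon/2}$. For large $n$, we have $q\ge2$ and $\log q\ge(\varepsilon/4)\log n$. Hence $d\le16/\varepsilon$ and $L\le(64\log n)^{32/\varepsilon}$. For large $n$, it follows that $n\ge2L$ and $36\,qd\log n\le n^\varepsilon$. Lemma 5 gives the claim for a sufficiently large $C_\varepsilon$. ∎

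### 5.4 Consequences

Below the range of Theorem 6(b), the waste per agent still exceeds every fixed power of $\log V$.

**Corollary 1.** There is a constant $\gamma>0$ such that $w(n,V)\ge n\cdot2^{\gamma\sqrt{\log V}}$ for all sufficiently large $V$ and all $n\ge2^{\sqrt{\log V}}$.

*Proof.* Let $C\ge1$ be the constant of Theorem 6 for $\varepsilon=1/2$, and let $n_0=\lfloor2^{\sqrt{(\log V)/C}}\rfloor\le n$. For large $V$, Theorem 6(b) gives $w(n_0,V)\ge n_0^{3/2}\log V$. By Lemma 1(b), $w(n,V)\ge\frac12\,n\sqrt{n_0}\log V$. The claim follows with $\gamma=1/(2\sqrt C)$. ∎

Finally, we return to the four efficiency measures of [8]: the number of allocated resources, the smallest bundle size, and utilitarian and egalitarian welfare.

**Corollary 2.**

(a) For $V\ge n$, there is a number $B=O(n^2\log V\cdot\log(n\log V))$ such that every $V$-bounded instance with $n$ agents has an envy-free allocation $\pi$ that allocates at least $m-B$ resources and satisfies, for every agent $a$,
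$$|\pi(a)|\ge\frac{m-B}{n}\qquad\text{and}\qquad u_a(\pi(a))\ge\frac{u_a(\mathcal R)-BV}{n}.$$

(b) For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$ and $\log V\ge C\log^2n$, then there is a blocked instance with $n$ agents and at least $n^{2-\varepsilon}\log V$ resources in which all utilities lie between $V-V^{1/3}$ and $V$.

*Proof.* (a) Take the allocation of Theorem 2 with $\tau=n$. It is balanced, and every agent receives exactly a $1/n$ fraction of its value for the allocated resources.

(b) Let $V'=\lfloor V^{1/3}\rfloor$. For large $C$, we have $\log V'\ge\frac14\log V$ and $V\ge n^3$. Theorem 6(b) with $\varepsilon/2$ then gives a blocked $V'$-bounded instance with $m\ge n^{2-\varepsilon}\log V$ resources. By Theorem 4, $m<nV'$, so $mV'<V$.

Add $V-V'$ to every utility. Since $V-V'>(m-1)V'$, every agent now strictly prefers a larger bundle to a smaller one. So every envy-free allocation is balanced. It is then also envy-free for the original utilities, and hence empty. ∎

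Summing or minimizing the utility bound in (a) gives guarantees for the two welfare measures. In the instances of (b), all four measures are zero, although every agent values $\mathcal R$ at no less than $mV/2$. So in this range, none of the four guarantees holds with $B<\frac12n^{2-\varepsilon}\log V$.

In this range, the bounds on the waste also carry over to chores with integer costs at most $V$. For the upper bound, apply Theorem 2 to the costs. For the lower bound, subtract $V$ from every utility in the proof of (b) instead of adding $V-V'$. Every agent then strictly prefers smaller bundles, which again forces balance.

## 6 Conclusions

We studied how many resources exact envy-freeness can force us to leave unallocated under additive integer utilities. The answer is close to $n\log V$ for identical utilities, close to $nV$ when $n\ge V^V$, and close to $n^2\log V$ when $\log V$ is a large multiple of $\log^2n$ or more. In the last range, exact envy-freeness is much more expensive than EFX, for which fewer than $n$ unallocated goods suffice.

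Several questions remain. First, we have not determined $w(n,V)$ between the small and the large range. For $V=n$, we only know that it lies between $n\cdot2^{\Omega(\sqrt{\log n})}$ and $n^2$. Is it $n^{1+o(1)}$ whenever $V$ is polynomial in $n$? Second, the proof of Theorem 2 does not give a polynomial-time algorithm. It would be interesting to know how little waste can be guaranteed efficiently when utilities are encoded in binary. Finally, the factor $\log(n\log V)$ in our upper bound comes from the sunflower theorem and may be unnecessary.
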